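# Constant-Rank Constraints Lift Smoothly to Linearly Independent Constraints, Locally and on Compact Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Echagüe and Schuverdt showed that the constant-rank constraint qualification yields the same second-order necessary condition as linear independence. We prove that it can be turned into linear independence by adding variables, with no loss of smoothness. Near a constant-rank point, the feasible set is the image of a neighborhood of the origin in the product of a subspace and an orthant. The map is as smooth as the constraints, and it preserves local minimizers and stationary points of every order in both directions. A weaker face condition is necessary and sufficient for such a map to exist and reproduce the active sets of the linearized cone. If the constraints are of class $C^k$, $2\le k\le\infty$, and the condition holds throughout a compact feasible set, then one compact set satisfying linear independence and one $C^k$ map serve for the whole problem. The Mangasarian-Fromovitz condition does not guarantee such a lifting of class $C^2$, even locally.

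**Keywords** Nonlinear programming · Constraint qualifications · Constant rank · Smooth lifts

## 1 Introduction

Consider the problem

$$\min f(x),\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$. We write $\Omega$ for its feasible set and $l(x,\lambda,\mu)=f(x)+\lambda^Th(x)+\mu^Tg(x)$ for its Lagrangian. The functions are at least of class $C^1$, and each result states the smoothness it needs.

A point $x\in\Omega$ satisfies the Karush/Kuhn-Tucker (KKT) condition if some multiplier $(\lambda,\mu)$ gives

$$\nabla_x l(x,\lambda,\mu)=0,\qquad \mu\ge0,\qquad \mu^Tg(x)=0.$$

For $C^2$ data, the strong second-order necessary condition (SSONC) asks in addition that $d^T\nabla^2_{xx}l(x,\lambda,\mu)d\ge0$ for every critical direction $d$. These are the directions of the linearized cone with $\nabla f(x)^Td=0$.

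Both conditions hold at a local minimizer under the linear independence constraint qualification (LICQ). Under the Mangasarian-Fromovitz condition (MFCQ), SSONC may fail for every multiplier [1, 2]. Janin [3] introduced the constant-rank constraint qualification (CRCQ) and derived the KKT condition from it. Andreani, Echagüe and Schuverdt [4] proved that CRCQ gives SSONC for every multiplier. Their theorem has since been extended to the relaxed constant-rank condition [5], to rank conditions on faces [6, 7] and to directional rank conditions [8].

These second-order results rest on a feasible arc, constructed separately for each direction. In [4, Remark 3.2], the arcs are offered as evidence that CRCQ is a natural generalization of LICQ. One arc per direction does not determine the problem, however. A point can minimize $f$ along every one of these arcs without being a local minimizer. This leads to the question studied here: *is a problem that satisfies CRCQ equivalent to an equally smooth problem that satisfies LICQ?*

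For linear constraints the answer is given by the Minkowski-Weyl theorem, which writes a polyhedral cone as a linear image of an orthant, and a polytope as a linear image of a simplex. The nonlinear case cannot be reduced to this one by a smooth change of coordinates (Example 3.1). We prove that both statements nevertheless have nonlinear versions.

- **Local version (Theorem 3.1).** Under CRCQ at $x^*$, problem (1) is equivalent near $x^*$ to a problem with sign constraints only. The reduction is of class $C^k$, $C^\infty$ or analytic whenever the constraints are. It can be made with the smallest possible number of variables. We also determine exactly which systems admit a reduction that reproduces the active sets of the linearized cone.
- **Global version (Theorem 3.2).** Suppose that the constraints are $C^k$, $2\le k\le\infty$, that $\Omega$ is compact and that CRCQ holds on $\Omega$. Then (1) is equivalent, through a $C^k$ map, to a problem with a compact feasible set on which LICQ holds everywhere. That set is described by simplex constraints and one quadratic inequality.

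The maps do not depend on $f$. Equivalence means that a lifted point is a local minimizer, or is stationary of a given order, if and only if its image is. For $C^2$ data this includes KKT and KKT + SSONC. In particular, CRCQ yields necessary and sufficient conditions, with no gap, of every order allowed by the smoothness of the data (Corollary 3.1).

The closest earlier result is due to Lu [9]: under CRCQ, the feasible set has a local description satisfying MFCQ. Reductions of this kind are developed further in [8, 10]. They keep the variables fixed, so they cannot reach LICQ even at the vertex of a square pyramid. Levin, Kileel and Boumal [11] study which smooth parametrizations preserve minimizers and stationary points. Corollary 3.2 supplies a parametrization with two of their properties for every compact set defined by $C^2$ constraints satisfying CRCQ. For analytic data, Hironaka's uniformization theorem (see [12]) represents a compact feasible set as the image of a compact manifold. That map need not be open, and it may create new local minimizers.

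Section 2 contains the definitions. In Sect. 3 we prove the local theorem, then the global one, and show that MFCQ cannot replace CRCQ. Section 4 gives the conclusions.

## 2 Definitions

Put $c=(h,g)$ and $E=\{1,\dots,m\}$, so that $\Omega=\{x: c_E(x)=0,\ c(x)\le0\}$. For $x\in\Omega$, let $I(x)=\{i:c_i(x)=0\}$. The linearized cone and its lineality space are

$$L(x)=\{d:\nabla c_i(x)^Td=0,\ i\in E;\ \ \nabla c_i(x)^Td\le0,\ i\in I(x)\},\qquad T(x)=L(x)\cap(-L(x)).$$

For $d\in L(x)$, let

$$I(x,d)=\{i\in I(x):\nabla c_i(x)^Td=0\}.$$

We call these the *facial sets* at $x$. They contain $E$. They are closed under intersection, because $I(x,d)\cap I(x,d')=I(x,d+d')$.

For any index set $I\supset E$, put $\Omega_I=\{x\in\Omega:c_I(x)=0\}$. Let $\operatorname{res}_I(x)$ be the largest of the numbers $|c_i(x)|$, $i\in I$, and $\max\{c_i(x),0\}$, $i\notin I$.

Norms are Euclidean, and $T_Y(z)$ is the tangent cone to a set $Y$ at $z$. A map on a subset of a Euclidean space is called $C^k$ if it has a $C^k$ extension to an open set. For $k\le\infty$ this is a local property, by partitions of unity.

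**Definition 2.1** (Ref. [3]) CRCQ holds at $x^*\in\Omega$ if, for every $I\subset I(x^*)$, the rank of $\{\nabla c_i(x)\}_{i\in I}$ is the same for all $x$ near $x^*$.

**Definition 2.2** The *face condition* holds at $x^*\in\Omega$ if every facial set $I$ at $x^*$ has a subset $B$ with two properties. The vectors $\{\nabla c_i(x^*)\}_{i\in B}$ form a basis of the span of $\{\nabla c_i(x^*)\}_{i\in I}$, and, for $x$ near $x^*$,

$$c_B(x)=0\ \text{ and }\ c_i(x)\le0\ \text{ for all } i\notin I\quad\Longrightarrow\quad c_I(x)=0.\tag{2}$$

If the gradients indexed by $I$ have constant rank, then $c_I$ has zero derivative along the manifold $\{c_B=0\}$, and (2) follows. Thus CRCQ implies the face condition. So do the relaxed condition used in [5] and the Strong-CRSC condition of [7]. The system $x_1\le0$, $x_1(1+x_2)\le0$ satisfies the face condition at the origin, but not CRCQ.

**Definition 2.3** Let $Y$ be a convex polyhedron and let $z^*\in Y$. Let $\pi$ be $C^1$ near $z^*$, with $\pi(z^*)=x^*\in\Omega$ and $D=\pi'(z^*)$. We call $\pi$ a *facial parametrization* on $Y$ at $z^*$ if:

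(P1) $D\,T_Y(z^*)=L(x^*)$;

(P2) for $z\in Y$ near $z^*$ and $i\in I(x^*)$, the equality $\nabla c_i(x^*)^TD(z-z^*)=0$ implies $c_i(\pi(z))=0$.

Along each ray from $z^*$, such a map gives an arc of the kind used in [4, Proposition 3.2]. The definition requires all these arcs to belong to one smooth map.

**Definition 2.4** Let $\pi$ map a set $X$ into $\Omega$. We call $\pi$ *exact* at $z\in X$ if there is $\kappa>0$ such that every $x\in\Omega$ near $\pi(z)$ has a preimage $z'\in X$ with

$$\|z'-z\|\le\kappa\|x-\pi(z)\|.$$

**Definition 2.5** Let $q\ge1$ be an integer. A point $x^*\in\Omega$ is *stationary of order $q$* for $f$ on $\Omega$ if, for every $\varepsilon>0$, it is a local minimizer of $f(x)+\varepsilon\|x-x^*\|^q$ on $\Omega$.

## 3 Main Results

We first show that a facial parametrization covers a full neighborhood in the feasible set. No constraint qualification is assumed. The descent argument in part (b) is a standard one in the theory of metric regularity [13].

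**Proposition 3.1** *Let $\pi$ be a facial parametrization on $Y$ at $z^*$. There is $\kappa>0$ such that the following hold for $z\in Y$ near $z^*$ and $x$ near $x^*$.*

(a) *$\pi(z)\in\Omega$ and $I(\pi(z))=I(x^*,D(z-z^*))$.*

(b) *If $x\in\Omega$, there is $z'\in Y$ with $\pi(z')=x$ and $\|z'-z\|\le\kappa\|x-\pi(z)\|$.*

(c) *If $E\subset I\subset I(x^*)$, then $\operatorname{dist}(x,\Omega_I)\le\kappa\operatorname{res}_I(x)$.*

*Proof* We may take $z^*=0$ and assume that $Y$ is a cone. Write $a_i=\nabla c_i(x^*)$.

(a) Fix $i\in I(x^*)$. The linear function $\ell(z)=a_i^TDz$ is nonpositive on $Y$, and it is zero on $Y$ if $i\in E$. Let $z'$ be the projection of $z\in Y$ onto $Y\cap\ker\ell$. Hoffman's bound [14] gives $\|z-z'\|=O(|\ell(z)|)$, and (P2) gives $c_i(\pi(z'))=0$. By the mean value theorem,

$$c_i(\pi(z))=\ell(z)+o(1)\|z-z'\|=(1+o(1))\,\ell(z)\qquad(z\to0).$$

The constraints outside $I(x^*)$ remain negative. This proves (a).

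The other two parts use the following observation. Let $z^\nu\to0$ in $Y$. After passing to a subsequence, the cone $T_Y(z^\nu)$ and the set $J=I(\pi(z^\nu))$ do not depend on $\nu$. Suppose that

$$a_i^Td=0\quad(i\in E),\qquad a_i^Td\le0\quad(i\in J).\tag{3}$$

Then $d=Du$ for some $u$ in this common tangent cone. To see this, fix a large $\nu$. By (a), $Dz^\nu+td\in L(x^*)$ for some small $t>0$. By (P1), this vector equals $Dz'$ with $z'\in Y$. Take $u=(z'-z^\nu)/t$.

(b) Suppose that (b) fails. Then there are $\bar z^\nu\to0$ in $Y$, $x^\nu\to x^*$ in $\Omega$ and $\kappa_\nu\to\infty$ such that $x^\nu$ has no preimage in $Y$ within distance $\kappa_\nu\delta_\nu$ of $\bar z^\nu$, where $\delta_\nu=\|x^\nu-\pi(\bar z^\nu)\|>0$. By decreasing $\kappa_\nu$, we may also assume that $\kappa_\nu\delta_\nu\to0$. Let $z^\nu$ minimize

$$\|x^\nu-\pi(z)\|+\|z-\bar z^\nu\|/\kappa_\nu$$

over a fixed small compact neighborhood of $0$ in $Y$. Then $\|z^\nu-\bar z^\nu\|\le\kappa_\nu\delta_\nu$. Hence $z^\nu\to0$ and $\pi(z^\nu)\ne x^\nu$.

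Along a subsequence, the unit vectors $d^\nu$ in the direction of $x^\nu-\pi(z^\nu)$ converge to some $d$. Since $x^\nu$ is feasible, $d$ satisfies (3). Take $u$ from the observation. Optimality of $z^\nu$ in the direction $u$ gives

$$-(d^\nu)^T\pi'(z^\nu)u+\|u\|/\kappa_\nu\ge0.$$

The left side tends to $-1$, a contradiction.

(c) Suppose that $x^\nu\to x^*$ and $\operatorname{dist}(x^\nu,\Omega_I)>\nu\operatorname{res}_I(x^\nu)$. By (b), a nearest point of $\Omega_I$ to $x^\nu$ can be written as $\pi(z^\nu)$ with $z^\nu\to0$. Define $d^\nu\to d$ as before. Then $d$ satisfies (3), and $a_i^Td=0$ for $i\in I$. For the corresponding $u$, part (a) gives $\pi(z^\nu+tu)\in\Omega_I$ for small $t\ge0$. Hence $(d^\nu)^T\pi'(z^\nu)u\le0$. The left side tends to $1$, a contradiction. □

The next theorem is the local nonlinear form of the Minkowski-Weyl theorem. Its proof alternates the Boolean sum interpolation formula of Gordon [15] with retractions onto manifolds defined by the constraints.

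**Theorem 3.1** *Let $c$ be of class $C^k$, $1\le k\le\infty$, or analytic, and let $x^*\in\Omega$. Choose $v_1,\dots,v_N$ with $L(x^*)=T(x^*)+\operatorname{cone}\{v_1,\dots,v_N\}$, and put*

$$Y=T(x^*)\times\mathbb R^N_+,\qquad D(y,t)=y+\sum_{j=1}^N t_jv_j.$$

*The following are equivalent.*

(i) *The face condition holds at $x^*$.*

(ii) *There is a facial parametrization $\pi$ on $Y$ at $0$, of the same class as $c$, with $\pi(0)=x^*$ and $\pi'(0)=D$.*

(iii) *There is a $C^1$ facial parametrization on some polyhedron, at a point that it maps to $x^*$.*

*The map in* (ii) *sends a neighborhood of $0$ in $Y$ onto a neighborhood of $x^*$ in $\Omega$, and it is exact at every point of $Y$ near $0$. In particular, all of this holds under CRCQ.*

*Proof* The statement about the map follows from Proposition 3.1, and (ii) clearly implies (iii). Write $a_i=\nabla c_i(x^*)$.

(i) ⇒ (ii). Let $I$ be a facial set, with $B$ as in Definition 2.2. Complete $c_B$ by affine functions to a coordinate system near $x^*$. Let $R_I$ be the map that sets the coordinates $c_B$ to zero and keeps the others. It is as smooth as $c$, and $R_I'(x^*)$ is the identity on $\{d:a_i^Td=0,\ i\in I\}$. By construction and by (2), near $x^*$,

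$$\begin{aligned}c_I(x)=0&\ \Longrightarrow\ R_I(x)=x,\\ c_i(R_I(x))\le0\ \text{ for all } i\notin I&\ \Longrightarrow\ c_I(R_I(x))=0.\end{aligned}\tag{4}$$

For $\sigma\subset\{1,\dots,N\}$, let $W_\sigma$ be the subspace of points $z=(y,t)$ with $t_j=0$ for $j\notin\sigma$. Let $P_\sigma$ be the coordinate projection onto it, and put $I_\sigma=I(x^*,\sum_{j\in\sigma}v_j)$. By induction on $|\sigma|$, we construct maps

$$\pi_\sigma(z)=x^*+Dz+\eta_\sigma(z),$$

defined near $0$ in $W_\sigma$ and as smooth as $c$, such that:

1. $\eta_\sigma(0)=0$ and $\eta_\sigma'(0)=0$;
2. $\pi_\sigma=\pi_{\sigma'}$ on $Y\cap W_{\sigma'}$ whenever $\sigma'\subset\sigma$;
3. $c_{I_\sigma}\circ\pi_\sigma=0$ on $Y\cap W_\sigma$.

Given the maps for all proper subsets of $\sigma$, define

$$G_\sigma(z)=x^*+Dz+\sum_{\sigma'\subsetneq\sigma}(-1)^{|\sigma\setminus\sigma'|+1}\eta_{\sigma'}(P_{\sigma'}z),\qquad \pi_\sigma=R_{I_\sigma}\circ G_\sigma.\tag{5}$$

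The sum is empty when $\sigma=\emptyset$. Property 1 holds because $R_{I_\sigma}'(x^*)$ is the identity on $DW_\sigma$.

Let $z\in Y\cap W_\sigma$ have $t_j=0$ for some $j\in\sigma$. For each $\sigma'\subsetneq\sigma\setminus\{j\}$, the terms of (5) indexed by $\sigma'$ and $\sigma'\cup\{j\}$ cancel. Thus $G_\sigma(z)=\pi_{\sigma\setminus\{j\}}(z)$. Since $I_\sigma\subset I_{\sigma\setminus\{j\}}$, this point is fixed by $R_{I_\sigma}$. Property 2 follows.

Now let $i\in I(x^*)\setminus I_\sigma$. The set $\sigma_i=\{j\in\sigma:a_i^Tv_j=0\}$ is a proper subset of $\sigma$, and $i\in I_{\sigma_i}$. So $c_i\circ\pi_\sigma$ vanishes on $Y\cap W_{\sigma_i}$. Its partial derivatives with respect to $t_j$, $j\in\sigma\setminus\sigma_i$, are negative near $0$. Hence $c_i\circ\pi_\sigma\le0$ on $Y\cap W_\sigma$ near $0$. The same holds for $i\notin I(x^*)$ by continuity. The second line of (4) now gives property 3.

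Take $\pi=\pi_{\{1,\dots,N\}}$. Condition (P1) is clear. If $z=(y,t)\in Y$ and $a_i^TDz=0$, then $i\in I_\sigma$, where $\sigma$ is the support of $t$. So properties 2 and 3 give (P2).

(iii) ⇒ (i). Let $\tilde\pi$ be a facial parametrization on $\tilde Y$ at $z^*$. Let $I$ be a facial set, and let $B\subset I$ index a basis of its gradients. Consider the system

$$c_B(x)=0,\qquad c_i(x)\le0\quad(i\notin I).\tag{6}$$

Its linearized cone at $x^*$ is $\{d\in L(x^*):a_i^Td=0,\ i\in I\}$. Therefore $\tilde\pi$ is a facial parametrization for (6) on the polyhedron

$$\tilde Y_I=\{z\in\tilde Y:a_i^T\tilde\pi'(z^*)(z-z^*)=0,\ i\in I\}.$$

Apply Proposition 3.1(b) to (6). Every solution $x$ of (6) near $x^*$ equals $\tilde\pi(z)$ for some $z\in\tilde Y_I$ near $z^*$. Then (P2) for the original system gives $c_I(x)=0$. □

*Remark 3.1* Choose one $v_j$ for each extreme ray of $L(x^*)/T(x^*)$. Then the dimension of $Y$ is the smallest possible. Indeed, suppose that a $C^1$ map from a set satisfying LICQ is exact at a point over $x^*$. Its derivative maps a tangent cone isomorphic to $\mathbb R^a\times\mathbb R^b_+$ onto $T_\Omega(x^*)=L(x^*)$. Each extreme ray requires one of the $b$ generators. The space $T(x^*)$ must be spanned by the images of $\mathbb R^a$ and of the remaining generators. Hence $a+b\ge\dim T(x^*)+N$.

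We next record what an exact map preserves. The necessity statements in part (b) are those of [3, 4], obtained by the same arc argument.

**Proposition 3.2**

(a) *Let $\pi:X\to\Omega$ be $C^1$ and exact at $z$. Then $z$ is a local minimizer of $f\circ\pi$ on $X$ if and only if $\pi(z)$ is a local minimizer of $f$ on $\Omega$. The same holds for stationarity of any order $q$.*

(b) *Let $f$ and $c$ be $C^2$, and let the face condition hold at $x^*$. Stationarity of order one at $x^*$ is equivalent to KKT. Stationarity of order two is equivalent to KKT + SSONC for some multiplier, and also to KKT + SSONC for every multiplier.*

*Proof* (a) Put $x=\pi(z)$, and let $\beta$ be a local Lipschitz constant of $\pi$. Suppose that $f(x')\ge f(x)-\varepsilon\|x'-x\|^q$ for feasible $x'$ near $x$. Then $f(\pi(z'))\ge f(x)-\varepsilon\beta^q\|z'-z\|^q$ for $z'\in X$ near $z$. Conversely, by exactness, an inequality of this form on $X$ with constant $\varepsilon$ gives one on $\Omega$ with constant $\varepsilon\kappa^q$. Taking $\varepsilon=0$ covers local minimizers.

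(b) Let $\pi$ be given by Theorem 3.1. For $d=Du\in L(x^*)$ with $u\in Y$, the arc $\pi(tu)=x^*+td+o(t)$, $t\ge0$, is feasible. So stationarity of order one gives $\nabla f(x^*)^Td\ge0$ on $L(x^*)$, and Farkas' lemma gives KKT. The converse follows from $f\ge l(\cdot,\lambda,\mu)$ on $\Omega$.

If $d$ is critical and $(\lambda,\mu)$ is any multiplier, (P2) gives

$$f(\pi(tu))=l(\pi(tu),\lambda,\mu)=f(x^*)+\tfrac12t^2d^T\nabla^2_{xx}l(x^*,\lambda,\mu)d+o(t^2).$$

Thus stationarity of order two, which includes that of order one, implies KKT and SSONC for every multiplier. Conversely, suppose that SSONC holds for one multiplier. Then $f+\varepsilon\|\cdot-x^*\|^2$ satisfies the classical second-order sufficient condition [16] for every $\varepsilon>0$. □

LICQ implies the face condition, so part (b) applies to the lifted problems as well.

**Corollary 3.1** *Let $f$ and $c$ be $C^q$, and let the face condition hold at $x^*$. Take $\pi$ from Theorem 3.1, with no $v_j$ in $T(x^*)$. Let $F_q$ be the Taylor polynomial of degree $q$ of $f\circ\pi-f(x^*)$ at $0$, and put*

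$$\theta_q=\liminf_{z\to0,\ z\in Y\setminus\{0\}}F_q(z)/\|z\|^q,$$

*with $\theta_q=+\infty$ if $Y=\{0\}$. Then $x^*$ is stationary of order $q$ if and only if $\theta_q\ge0$. Moreover, $\theta_q>0$ if and only if there is $\alpha>0$ such that $f(x)\ge f(x^*)+\alpha\|x-x^*\|^q$ for all feasible $x$ near $x^*$.*

*Proof* The first claim follows from Taylor's theorem and Proposition 3.2(a). If $D(y,t)=0$ with $(y,t)\in Y$ and $t_j>0$, then $-v_j\in L(x^*)$, which is excluded. So $Dz\ne0$ on $Y\setminus\{0\}$. Therefore $\|\pi(z)-x^*\|$ and $\|z\|$ are comparable on $Y$ near $0$. The second claim now follows from Proposition 3.1(b). □

We turn to the global theorem. The local maps cannot simply be joined, since their domains and dimensions vary from point to point. Instead, we choose finitely many feasible points and construct a nonlinear barycenter of nearby ones. Nonlinear barycenters are classical on manifolds [17]. Here the barycenter must also be feasible and keep every constraint that is active at all the points being averaged.

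Until the end of the proof of Corollary 3.2, we assume:

**(H)** *The map $c$ is $C^k$ with $2\le k\le\infty$, the set $\Omega$ is nonempty and compact, and the face condition holds at every point of $\Omega$.*

**Proposition 3.3** *Under* (H), *there are $\delta,K>0$ with the following properties.*

(a) *Let $S\subset\Omega$ be a finite set contained in the closed ball of radius $\delta$ about one of its points, and let $I=\bigcap_{x\in S}I(x)$. On that ball there is a $C^k$ map $R_I$ that satisfies* (4) *and has first and second derivatives bounded by $K$.*

(b) *If $I\supset E$, $\operatorname{dist}(x,\Omega)\le\delta$ and $\operatorname{res}_I(x)\le\delta$, then $\Omega_I\neq\emptyset$ and $\operatorname{dist}(x,\Omega_I)\le K\operatorname{res}_I(x)$.*

*Proof* (a) By Theorem 3.1 and Proposition 3.1, each $x^*\in\Omega$ has an open neighborhood in which the active set of every feasible point is facial at $x^*$. Intersections of these active sets are facial too. Shrink the neighborhood so that the finitely many maps $R_I$ at $x^*$ satisfy (4) on it and have bounded first and second derivatives. Take a finite subcover of $\Omega$. Choose $\delta$ so that every closed ball of radius $\delta$ centered in $\Omega$ lies in one member of the subcover.

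(b) Otherwise, for some fixed $I$, there are points $x^\nu$ with $\operatorname{dist}(x^\nu,\Omega)\to0$, $\operatorname{res}_I(x^\nu)\to0$ and $\operatorname{dist}(x^\nu,\Omega_I)>\nu\operatorname{res}_I(x^\nu)$. A subsequence converges to a point of $\Omega_I$. This contradicts Proposition 3.1(c) at that point. □

Let $0<\varepsilon<\delta$. Call a feasible point *separated* if each $c_i$ is either zero or at most $-\varepsilon$ there. If $x\in\Omega$ is not separated, choose $i$ with $-\varepsilon<c_i(x)<0$. Proposition 3.3(b) moves $x$ by at most $K\varepsilon$ into $\Omega_{I(x)\cup\{i\}}$. After at most $p$ such moves we reach a separated point.

For each $I$, among the separated points with active set $I$, choose a maximal family whose mutual distances are at least $\varepsilon$. Let $b_1,\dots,b_N$ be all the points chosen, and put $K_0=pK+1$. Then:

(N1) for every $x\in\Omega$ there is $j$ with $I(x)\subset I(b_j)$ and $\|x-b_j\|\le K_0\varepsilon$;

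(N2) for all $i$ and $j$, either $c_i(b_j)=0$ or $c_i(b_j)\le-\varepsilon$.

Put $r=2(K_0+1)\varepsilon$. A nonempty set $\sigma\subset\{1,\dots,N\}$ is a *cluster* if $\{b_j\}_{j\in\sigma}$ has diameter at most $500r$. There are at most $2^p$ active sets, so a comparison of volumes bounds the size of a cluster independently of $\varepsilon$. Below, the constants in $O(\cdot)$ depend only on the constraint system.

Let $\Delta\subset\mathbb R^N$ be the unit simplex, with vertices $e_j$. Let $\Delta_\sigma$ be its face indexed by $\sigma$, and put $b(\tau)=\sum_j\tau_jb_j$. Derivatives of maps on $\Delta_\sigma$ are taken along $\Delta_\sigma$.

**Proposition 3.4** *Under* (H), *for sufficiently small $\varepsilon$, there are $C^k$ maps $\xi_\sigma:\Delta_\sigma\to\Omega$, one for each cluster, with the following properties.*

(a) *$\xi_\sigma(e_j)=b_j$, and $\xi_\sigma=\xi_{\sigma'}$ on $\Delta_{\sigma'}$ whenever $\emptyset\ne\sigma'\subset\sigma$.*

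(b) *$\|\xi_\sigma-b\|_{C^2(\Delta_\sigma)}=O(\varepsilon^2)$.*

(c) *$I(\xi_\sigma(\tau))=\bigcap_{j:\tau_j>0}I(b_j)$.*

(d) *Put $x=\xi_\sigma(\tau)$ and $v_j=\xi_\sigma'(\tau)(e_j-\tau)$ for $j\in\sigma$. Then*

$$\begin{aligned}|c_i(x)+\nabla c_i(x)^Tv_j|&\le\tfrac12|c_i(x)|&&\text{if }c_i(b_j)=0,\\ c_i(x)+\nabla c_i(x)^Tv_j&<0&&\text{if }c_i(b_j)<0.\end{aligned}$$

*Proof* We use an elementary fact twice. If a $C^2$ map $\psi$ on $\Delta_\sigma$ vanishes at the vertices and $\psi''=O(\varepsilon^2)$, then $\|\psi\|_{C^2}=O(\varepsilon^2)$. Indeed, Taylor's theorem gives $\psi(\tau)+\psi'(\tau)(e_j-\tau)=O(\varepsilon^2)$ for each $j$. Averaging with weights $\tau_j$ bounds $\psi$, and taking differences bounds $\psi'$.

We argue by induction on $|\sigma|$. Singletons are immediate. The number of induction levels is bounded independently of $\varepsilon$, so all constants stay bounded.

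Let $|\sigma|\ge2$. Fix a $C^\infty$ function $\vartheta$ with $\vartheta=0$ on $(-\infty,1/2]$ and $\vartheta(1)=1$. For $\sigma'\subsetneq\sigma$ and $\tau\in\Delta_\sigma$, let $\tau_{\sigma'}$ be $\tau$ with the entries outside $\sigma'$ set to zero, and let $|\tau_{\sigma'}|$ be the sum of its entries. Define

$$\eta_{\sigma'}(\tau)=\vartheta(|\tau_{\sigma'}|)\,(\xi_{\sigma'}-b)\big(\tau_{\sigma'}/|\tau_{\sigma'}|\big),$$

with value zero when $\tau_{\sigma'}=0$. This map is $C^k$ and has $C^2$ norm $O(\varepsilon^2)$.

Put $I=\bigcap_{j\in\sigma}I(b_j)$, take $R_I$ from Proposition 3.3(a), and set

$$G=b+\sum_{\sigma'\subsetneq\sigma}(-1)^{|\sigma\setminus\sigma'|+1}\eta_{\sigma'},\qquad\xi_\sigma=R_I\circ G.$$

The composition is defined for small $\varepsilon$, since $G$ stays within $O(\varepsilon)$ of the cluster. If $\tau_j=0$ for some $j\in\sigma$, the terms cancel in pairs as in (5), leaving $G(\tau)=\xi_{\sigma\setminus\{j\}}(\tau)$. By the induction hypothesis and (4), $R_I$ fixes this point. This proves (a).

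We have $G'=O(\varepsilon)$ and $G''=O(\varepsilon^2)$, so $\xi_\sigma''=O(\varepsilon^2)$. The elementary fact gives (b).

Let $i\notin I$. Put $\sigma_i=\{j\in\sigma:c_i(b_j)=0\}$, which is a proper subset of $\sigma$, and

$$\omega(\tau)=\sum_{j\in\sigma\setminus\sigma_i}\tau_j,\qquad\psi(\tau)=c_i(\xi_\sigma(\tau))-\sum_{j\in\sigma}\tau_jc_i(b_j).$$

The elementary fact gives $\|\psi\|_{C^2}=O(\varepsilon^2)$. If $\sigma_i\ne\emptyset$, then $\psi=0$ on $\Delta_{\sigma_i}$ by induction, and $\operatorname{dist}(\tau,\Delta_{\sigma_i})\le2\omega(\tau)$. If $\sigma_i=\emptyset$, then $\omega=1$. In both cases $\psi(\tau)=O(\varepsilon^2\omega(\tau))$. By (N2), for small $\varepsilon$,

$$c_i(\xi_\sigma(\tau))\le-\tfrac12\varepsilon\,\omega(\tau).\tag{7}$$

This holds for every $i\notin I$, so (4) gives $c_I\circ\xi_\sigma=0$. Thus $\xi_\sigma$ is feasible and (c) holds.

Part (d) is trivial for $i\in I$. For $i\notin I$, we have

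$$c_i(x)+\nabla c_i(x)^Tv_j=c_i(b_j)+H_j(\tau),\qquad H_j(\tau)=\psi(\tau)+\psi'(\tau)(e_j-\tau).$$

Both $H_j$ and $H_j'$ are $O(\varepsilon^2)$. If $c_i(b_j)<0$, (N2) gives the second inequality in (d). If $c_i(b_j)=0$, then $H_j$ vanishes on $\Delta_{\sigma_i}$. Hence $H_j(\tau)=O(\varepsilon^2\omega(\tau))$, and (7) gives the first inequality. □

The error in the first line of (d) is measured relative to $|c_i(x)|$. This is what allows the next result to hold at points arbitrarily close to a smaller face. For $x\in\Omega$, put $J(x)=\{j:\|b_j-x\|\le2r\}$ and

$$P(x)=\{d:\ \|d\|\le r,\quad c_E'(x)d=0,\quad c(x)+c'(x)d\le0\}.$$

**Proposition 3.5** *Assume* (H) *and let $\varepsilon$ be sufficiently small. Let $x$ and $v_j$ be as in Proposition 3.4(d), and suppose that $J(x)\subset\sigma$. Then*

$$\tfrac12P(x)\subset\operatorname{conv}\{v_j:j\in J(x)\}.$$

*Proof* Fix $w\in\mathbb R^n$, and let $d$ minimize $w^Td$ on $P(x)$. By the separation theorem, it suffices to find $j\in J(x)$ with $w^Tv_j\le\frac12w^Td$.

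Let $I=\{i:c_i(x)+\nabla c_i(x)^Td=0\}$. The only nonlinear constraint of $P(x)$ is convex and holds strictly at $0\in P(x)$. So there are multipliers with

$$w+\sum_{i\in I}\mu_i\nabla c_i(x)+\alpha d=0,\qquad\mu_i\ge0\ \ (i\in I\setminus E),\qquad\alpha\ge0,\qquad\alpha(\|d\|-r)=0.$$

It follows that

$$w^Td=-\sum_{i\in I\setminus E}\mu_i|c_i(x)|-\alpha r^2.$$

We have $\operatorname{res}_I(x+d)=O(\varepsilon^2)$. By Proposition 3.3(b) and (N1), there is $j$ with $I\subset I(b_j)$ and

$$\|b_j-x-d\|\le K_0\varepsilon+O(\varepsilon^2).$$

In particular, $j\in J(x)$. Proposition 3.4(b) gives $v_j=b_j-x+O(\varepsilon^2)$, so $\|v_j-d\|\le r/2$. Hence $\alpha d^Tv_j\ge\alpha r^2/2$.

Proposition 3.4(d) gives $\nabla c_i(x)^Tv_j=0$ for $i\in E$, and $\nabla c_i(x)^Tv_j\ge\frac12|c_i(x)|$ for $i\in I\setminus E$. Multiplying the multiplier equation by $v_j$ now yields $w^Tv_j\le\frac12w^Td$. □

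We can now prove the global theorem. Define the quadratic function

$$V(y,s)=\|y\|^2-2y^Tb(s)+\sum_js_j\|b_j\|^2.$$

For $s\in\Delta$, it equals $\sum_js_j\|y-b_j\|^2$.

**Theorem 3.2** *Let $c$ be $C^k$, $2\le k\le\infty$, and let $\Omega$ be nonempty and compact. Suppose that CRCQ, or only the face condition, holds at every point of $\Omega$. Then there are $b_1,\dots,b_N\in\Omega$ and $\rho>0$ such that*

$$X=\Big\{(y,s)\in\mathbb R^n\times\mathbb R^N:\ s\ge0,\ \ \sum_js_j=1,\ \ V(y,s)\le\rho^2\Big\}$$

*is compact and satisfies LICQ at every point. Moreover, there is a $C^k$ map $\pi$ from $X$ onto $\Omega$ that is exact at every point of $X$.*

*Proof* By Theorem 3.1, every point of $\Omega$ has a connected neighborhood in $\Omega$. So $\Omega$ has finitely many connected components, at positive distances from one another. Fix $\varepsilon$ so small that Propositions 3.4 and 3.5 hold, and that the errors $\xi_\sigma-b$ and $v_j-(b_j-x)$ have norm at most $r/2$. By (N1), we may also require that every component contains some $b_j$.

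*Step 1: the set $X$.* By Sard's theorem, we can choose $\rho\in[10r,11r]$ so that $\rho^2$ is a regular value of $V$ on $\mathbb R^n\times\operatorname{ri}\Delta_\sigma$ for every nonempty $\sigma\subset\{1,\dots,N\}$. The active simplex constraints are always linearly independent. When the quadratic constraint is active, the choice of $\rho$ makes its gradient independent of theirs. Thus LICQ holds on $X$. The set is compact, because $y$ lies within distance $\rho$ of some $b_j$.

*Step 2: the map $\pi$.* Choose $C^\infty$ functions $\chi_j:\mathbb R^n\to[0,1]$ with

$$\chi_j(y)=1\ \text{ if }\|y-b_j\|\le20\rho,\qquad\chi_j(y)=0\ \text{ if }\|y-b_j\|\ge21\rho.$$

The set $\sigma=\sigma(y)=\{j:\|y-b_j\|<22\rho\}$ is a cluster whenever it is nonempty, since $44\rho\le500r$. For $(y,s)\in\mathbb R^n\times\Delta$ with $Z:=\sum_j\chi_j(y)s_j>0$, put

$$\tau_j=\chi_j(y)s_j/Z,\qquad\pi(y,s)=\xi_\sigma(\tau).$$

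By Proposition 3.4(a), the same $\sigma$ can be used at all nearby points. So $\pi$ is $C^k$.

Fix $z=(y,s)\in X$. The indices with $\|y-b_j\|>20\rho$ have total weight at most $1/400$. Hence $Z\ge399/400$, and $x=\pi(z)\in\Omega$ is defined. By convexity, $\|b(\tau)-y\|\le\rho/\sqrt Z\le\rho+r/2$. Therefore

$$\|x-y\|\le\rho+r,\qquad\|b_j-y\|\le\rho+3r\quad(j\in J(x)).\tag{8}$$

In particular, $J(x)\subset\sigma$, and $\chi_j=1$ near $y$ for $j\in J(x)$.

*Step 3: $\pi$ is a facial parametrization on $Y=\{y\}\times\Delta$ at $z$.* The cone $T_Y(z)$ is generated by the vectors $(0,e_j-s)$, and

$$\pi'(z)(0,e_j-s)=\chi_j(y)v_j/Z.\tag{9}$$

The right side is read as zero when $j\notin\sigma$. For $i\in I(x)$, Proposition 3.4(d) says that $\nabla c_i(x)^Tv_j$ is zero if $c_i(b_j)=0$ and negative otherwise. So the vectors (9) belong to $L(x)$. Conversely, each $d\in L(x)$ has a positive multiple in $P(x)$. Proposition 3.5 therefore gives (P1).

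For $s'\in\Delta$, we have $s'-s=\sum_js_j'(e_j-s)$. Let $i\in I(x)$. If $\nabla c_i(x)^T\pi'(z)(0,s'-s)=0$, then $c_i(b_j)=0$ for every $j$ with $\chi_j(y)s_j'>0$. Proposition 3.4(c) gives (P2).

If $V(z)<\rho^2$, exactness at $z$ now follows from Proposition 3.1(b). In Steps 4 and 5 we assume that $V(z)=\rho^2$.

*Step 4: a direction that relaxes the quadratic constraint.* We find a polyhedron $Y\subset\mathbb R^n\times\Delta$ on which $\pi$ is a facial parametrization at $z$, and a vector $u$ with

$$u\in T_Y(z),\qquad\pi'(z)u=0,\qquad V'(z)u<0.\tag{10}$$

Suppose first that some $j$ has $s_j>0$ and $\gamma:=\|y-b_j\|\ge20\rho$. Take $Y=\{y\}\times\Delta$. Then $(0,s-e_j)\in T_Y(z)$, and the derivative of $V$ in this direction is $\rho^2-\gamma^2<0$. If $\chi_j(y)=0$, this vector satisfies (10).

If $\chi_j(y)>0$, then (8) gives $2r\le\|v_j\|\le\gamma+2\rho$. Put $\theta=r/\|v_j\|\le1/2$. By Proposition 3.4(d), $c_E'(x)v_j=0$ and

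$$c_i(x)+\theta\nabla c_i(x)^Tv_j\le-(1-\theta)|c_i(x)|+\tfrac12\theta|c_i(x)|\le0$$

for all $i$. So $\theta v_j\in P(x)$. Proposition 3.5 gives $\bar s\in\Delta_{J(x)}$ with $\sum_{j'}\bar s_{j'}v_{j'}=\theta v_j/2$. Set

$$u=\big(0,\ s-e_j+\beta(\bar s-s)\big),\qquad\beta=2\chi_j(y)/\theta\le2(\gamma+2\rho)/r.$$

Then $u\in T_Y(z)$, and (9) gives $\pi'(z)u=0$. By (8), $V(y,\bar s)-\rho^2\le6\rho r+9r^2\le7\rho r$. Hence

$$V'(z)u\le\rho^2-\gamma^2+14\rho(\gamma+2\rho)=29\rho^2-\gamma(\gamma-14\rho)<0.$$

In the remaining case, $s$ is supported in $\sigma_0=\{j:\|y-b_j\|<20\rho\}$. Take $Y=\mathbb R^n\times\Delta_{\sigma_0}$. On $Y$ near $z$, the map $\pi(y',s')=\xi_\sigma(s')$ does not depend on $y'$. Since $J(x)\subset\sigma_0$, the argument of Step 3 again gives (P1) and (P2). There are two possibilities.

- If $y\ne b(s)$, take $u=(b(s)-y,0)$. Then $V'(z)u=-2\|b(s)-y\|^2<0$.
- If $y=b(s)$, then $\|x-y\|\le r$. Since $0\in P(x)$, Proposition 3.5 gives $\bar s\in\Delta_{J(x)}$ with $\sum_j\bar s_jv_j=0$. Take $u=(0,\bar s-s)$. Then $V'(z)u\le9r^2-\rho^2<0$.

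In both cases $u\in T_Y(z)$ and $\pi'(z)u=0$, so (10) holds.

*Step 5: exactness.* Let $\kappa$ be the constant of Proposition 3.1 for this $Y$ at $z$, and let $K_V$ be a Lipschitz constant of $V$ near $z$. Choose $\Lambda$ with $\Lambda|V'(z)u|>2\kappa K_V$. For $x'\in\Omega$ near $x$, put $t=\Lambda\|x'-x\|$. Then $z+tu\in Y$ and $\pi(z+tu)=x+o(t)$. Proposition 3.1(b) gives $z'\in Y$ with

$$\pi(z')=x',\qquad\|z'-z-tu\|\le2\kappa\|x'-x\|.$$

For $x'$ close enough to $x$, it follows that

$$V(z')\le\rho^2+tV'(z)u+2\kappa K_V\|x'-x\|+o(t)\le\rho^2.$$

So $z'\in X$ and $\|z'-z\|\le(\Lambda\|u\|+2\kappa)\|x'-x\|$. Thus $\pi$ is exact at $z$.

*Step 6: surjectivity.* The set $\pi(X)$ is compact, and it is open in $\Omega$ by exactness. It contains every $b_j=\pi(b_j,e_j)$, so it meets every component of $\Omega$. Therefore $\pi(X)=\Omega$. □

*Remark 3.2* The system $x=\pi(z)$, $z\in X$, also satisfies LICQ. So (1) can be given a globally regular formulation by introducing the variables $z$, with the objective function unchanged. By Proposition 3.2, this neither creates nor removes local minimizers or stationary points of any order, apart from replacing each such point by its fiber.

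Squared variables remove the inequalities altogether. In the terminology of [11], the next result gives a lift with the properties "local ⇒ local" and "2 ⇒ 1".

**Corollary 3.2** *Under* (H), *there are a compact real algebraic manifold $M$ without boundary and a $C^k$ map $\Pi$ from $M$ onto $\Omega$ such that, for every $f\in C^2$:*

(a) *a point $\zeta\in M$ is a local minimizer of $f\circ\Pi$ if and only if $\Pi(\zeta)$ is a local minimizer of* (1);

(b) *if $\zeta$ is a critical point of $f\circ\Pi$ with positive semidefinite Hessian, then $\Pi(\zeta)$ is a KKT point of* (1).

*Proof* Write $w^2=(w_1^2,\dots,w_N^2)$, and put

$$M=\{(y,w,t):\|w\|^2=1,\ V(y,w^2)+t^2=\rho^2\},\qquad\Pi(y,w,t)=\pi(y,w^2).$$

The two equations have independent gradients. This is clear if $t\ne0$, and it follows from the choice of $\rho$ if $t=0$. The map $(y,w,t)\mapsto(y,w^2)$ from $M$ onto $X$ is open, because square roots with prescribed signs give a continuous section through any point. So $\Pi$ is continuous and open, and (a) follows.

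For (b), let $\alpha$ and $\beta$ be the multipliers of the two equations at $\zeta$. Put $F=f\circ\pi+\beta V$ and $\mu_j=\partial F/\partial s_j+\alpha$, evaluated at $(y,w^2)$. First-order criticality gives $\nabla_yF=0$, $w_j\mu_j=0$ and $t\beta=0$.

If $w_j=0$, the coordinate direction of $w_j$ is tangent to $M$, and the Hessian condition gives $\mu_j\ge0$. In the same way, $t=0$ gives $\beta\ge0$. Hence $(y,w^2)$ is a KKT point of $f\circ\pi$ on $X$, and Proposition 3.2 applies. □

We close with two examples. The first explains why the theorems cannot be proved by smoothly straightening all the constraints and then applying the linear Minkowski-Weyl theorem.

*Example 3.1* In $\mathbb R^3$, consider the six constraints

$$\pm x_1\le x_3,\qquad\pm x_2\le x_3,\qquad-x_1-x_2\le x_3,\qquad x_1+x_2+x_3^2\le x_3.$$

Any three gradients at $0$ are independent, so CRCQ holds there. Let $\ell_1,\dots,\ell_6$ be the linear parts of the constraints, and let $H_i=\ker\ell_i$.

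Suppose that a local $C^2$ diffeomorphism $\phi$ maps a polyhedron onto $\Omega$ near $0$. After an affine change of variables, the polyhedron is locally $L(0)$ and $\phi(x)=x+Q(x)+o(\|x\|^2)$, with $Q$ quadratic. A diffeomorphism preserves the points whose tangent cone is a half-space. So $\phi$ maps each facet into the corresponding constraint surface. Hence $\ell_i\circ Q=0$ on $H_i$ for $i\le5$, and $\ell_6(Q(x))=-x_3^2$ on $H_6$.

The homogeneous cubic map $x\times Q(x)$ then vanishes on the lines $H_i\cap H_j$, $i<j\le5$. Each of the five planes contains four of these lines. The cubic therefore vanishes on five planes, and so it vanishes identically. Thus $Q(x)$ is parallel to $x$, and $\ell_6\circ Q=0$ on $H_6$. This is a contradiction.

The second example shows that the lifting property separates CRCQ from MFCQ.

*Example 3.2* Let $\varphi(d)=d_1^2+d_2^2-d_3^2$ and

$$\Omega=\{x\in\mathbb R^4:\ x_4\ge0,\ \ x_4\ge\varphi(x_1,x_2,x_3)\}.$$

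MFCQ holds at $0$. We claim that no $C^2$ map $\pi$ into $\Omega$, from a set defined by $C^2$ constraints satisfying LICQ, is exact at a point over $0$.

Suppose otherwise. By LICQ, we may assume that the point is $0$ and that the set is $Y=\mathbb R^a\times\mathbb R^b_+$. Let $A$ be the derivative at $0$ of the first three components of $\pi$. Write $\pi_4(z)=\ell(z)+Q(z)+o(\|z\|^2)$, with $\ell$ linear and $Q$ quadratic. Feasibility gives $\ell\ge0$ on $Y$. On the face $Y_0=Y\cap\ker\ell$, it gives

$$Q(u)\ge\max\{0,\varphi(Au)\}.\tag{11}$$

Take $d\ne0$ with $\varphi(d)=0$. For small $t>0$, exactness gives $(td,0)=\pi(tu_t)$ with $u_t\in Y$ bounded. Thus $t\ell(u_t)+t^2Q(u_t)=o(t^2)$. Since $\ell(u_t)\ge0$, any limit point $u$ satisfies $u\in Y_0$, $Au=d$ and $Q(u)\le0$. By (11), $Q(u)=0$.

Let $W$ be the span of the face of $Y_0$ that contains $u$ in its relative interior. For $w\in W$, the quadratic $Q(u+tw)$ is nonnegative for small $|t|$, so it is $O(t^2)$. Then (11) gives $\nabla\varphi(d)^TAw=0$. Hence $d$ lies in the proper subspace $AW$ of $\mathbb R^3$. There are finitely many such $W$, and the circular cone $\{\varphi=0\}$ is not contained in finitely many proper subspaces. This proves the claim.

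## 4 Conclusions

The agreement between CRCQ and LICQ found in [3, 4] extends to an equivalence of problems. Near a constant-rank point, the problem is equivalent to one with sign constraints only, through a map as smooth as the constraints. The face condition characterizes the systems for which this can be done while reproducing the active sets of the linearized cone. For $C^k$ constraints, $2\le k\le\infty$, that satisfy the condition throughout a compact feasible set, a single compact problem satisfying LICQ represents the whole of (1). MFCQ does not have the $C^2$ lifting property.

These results concern structure, and we do not claim that the reformulations are efficient. By Remark 3.1, the cone over an $n$-dimensional cube, which has $2n$ constraints, already requires $2^n$ variables. The global proof uses compactness and cutoff functions. We leave open whether a proper global lift exists for unbounded feasible sets, and whether the global map can be chosen analytic when the constraints are analytic.
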